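# On the length of globally consistent vertex nomination lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vertex nomination scheme ranks the vertices of a network $G_2$ as candidate matches for a vertex of interest in a network $G_1$. Lyzinski, Levin and Priebe proved that no nomination rule is universally consistent. They also showed that a single rule ranks the true match first for all suitably correlated heterogeneous Erdős–Rényi pairs on a common vertex set. We determine how far this positive result extends when $G_2$ also contains junk vertices. For every closed class of positively correlated edge distributions, either the shortest globally consistent list has length 1, 2 or 3, or no list of sublinear length is globally consistent. With equal marginals and edge correlation at least $\rho$, the lengths 1, 2 and 3 suffice exactly when $\rho\ge 1/2$, $\rho\ge1/3$ and $\rho\ge1/4$, respectively. Below $1/4$, the error of every rule at any sublinear level can tend to one while the Bayes error tends to zero. For a uniformly random vertex of interest there is no such jump, and the shortest length is $\lceil 1/\rho\rceil-1$. We also find the exact thresholds for unequal marginals.

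## 1 Introduction

Many inference tasks on networks require locating the same entity in two graphs. In vertex nomination (VN), one is given a vertex $v^*$ of $G_1$ and ranks the vertices of $G_2$, hoping to place the match of $v^*$ among the first $k$. Lyzinski, Levin and Priebe [9] introduced Bayes optimality and level-$k$ consistency for this task, and proved that no rule is consistent for all models. Agterberg et al. [1] later showed that there are infinitely many maximal consistency classes.

It remains to understand the families of models that one rule can serve, which [9] calls *globally consistent*. The leading example there is the correlated heterogeneous Erdős–Rényi family. When the two graphs have the same vertices and the same edge probabilities, graph matching is level-1 consistent at any fixed positive correlation, without knowing those probabilities. Sections 4.1 and 4.2 of [9] ask how large such families can be, and whether correlated neighborhoods or similar behavior across networks are enough for global consistency.

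We answer the second question, and the first for families defined by a constraint on the edge distributions, when $G_2$ contains junk vertices. These are vertices with no counterpart in $G_1$. They are part of the framework of [9] but are absent from its positive example. Our junk edges are independent of $G_1$ and of all other edges, with unknown probabilities.

The answer depends on one integer $s$, determined by the allowed joint distributions of two corresponding edges. A uniformly random vertex can be nominated with a list of length $s$, and with no shorter list. For a prescribed vertex the same holds if $s\le3$. If $s\ge4$, no list of sublinear length works. Thus the shortest globally consistent list never has length $4,5,6,\dots$. The reason is that two candidates for each endpoint of an edge give four candidates for the edge. Once four candidate edges can be made indistinguishable, every vertex can carry its own hidden binary choice, and these choices can erase all evidence about $v^*$.

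The rest of this section reviews related work and fixes notation. Section 2 defines the models, and Section 3 treats their Bayes error and defines $s$. Section 4 states the main results, which we discuss in Section 5. Proofs are in the appendices.

### 1.1 Connections to graph matching

The closest work is that of Sussman, Park, Priebe and Lyzinski [13], who study the equal-marginal case of our model with edge probabilities bounded away from 0 and 1. They prove that the induced subgraph nearest to $G_1$ in edit distance gives the true correspondence when the correlations exceed $1/2$ by a margin. Apart from its endpoint, the level-1 guarantee for equal marginals below is therefore essentially theirs. They also show that any fixed positive correlation suffices if the edge probabilities are known.

Lyzinski and Sussman [10] allow unequal marginals. Their guarantees require the probability matrices to be known or approximately of low rank. Rácz and Sridhar [12] and Ding, Fei and Wang [5] match inhomogeneous graphs on a common vertex set, and Ameen and Hajek [2] consider Erdős–Rényi graphs with corrupted vertices. To our knowledge, neither the thresholds for lists of length greater than one nor the jump after length three were known.

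### 1.2 List decoding in classical information theory

An arbitrarily varying channel is *symmetrizable* if a jammer can make a false input indistinguishable from the true one [4, 7]. A higher-order version of this property determines the smallest list size that allows reliable communication [3, 8]. Our definition of $s$ is adapted from that theory, as is the idea of accepting a candidate only if it survives comparison with every small set of rivals. This analogy predicts our result for a random vertex. It does not predict the result for a prescribed vertex, where about $n$ edges must identify one match while the other $n-1$ matches are also unknown.

### 1.3 Notation and background

We write $[n]=\{1,\dots,n\}$, and $\binom S2$ for the set of unordered pairs in $S$. For a law $\mu$ of two bits $(X,Y)$, let $\mu_{xy}=\mathbb P(X=x,Y=y)$ and $\operatorname{cov}(\mu)=\mu_{00}\mu_{11}-\mu_{01}\mu_{10}$. The set of finite convex combinations of elements of $\mathcal M$ is $\operatorname{conv}\mathcal M$.

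The graphs $G_1$ and $G_2$ have $n$ and $m=m(n)$ vertices. Throughout, $m(n)$ is a fixed nondecreasing sequence with
$$m\ge 3n,\qquad \log m=o(\sqrt n).$$

We use McDiarmid's inequality [11]: if $S$ is a function of independent variables, and changing the $i$th changes $S$ by at most $c_i$, then $\mathbb P(S\le \mathbb ES-t)\le\exp(-2t^2/\sum_i c_i^2)$ for $t>0$.

## 2 Vertex nomination with junk vertices

We first specify what is known about a pair of corresponding edges.

**Definition 1 (Edge class).** An *edge class* is a nonempty, relatively closed subset $\mathcal M$ of the laws on $\{0,1\}^2$ with positive covariance.

**Definition 2 ($\mathcal M$-models).** In an *$\mathcal M$-model*, $G_1$ has vertex set $[n]$ and $G_2$ has vertex set $[m]$. The vertices in $[n]$ are *core* and the others are *junk*.

i. For each core pair $e\in\binom{[n]}2$, the indicators of $e$ in $G_1$ and $G_2$ have a joint law $\mu_e\in\mathcal M$.

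ii. Each remaining pair $f\in\binom{[m]}2$, called a *junk pair*, is an edge of $G_2$ with some probability $q_f\in[0,1]$.

iii. Different pairs are independent.

Let $\mathfrak F(\mathcal M)$ be the family of sequences of $\mathcal M$-models, indexed by $n$, for which $\inf_{n,e}\operatorname{cov}(\mu_e)>0$.

These are sequences of nominatable distributions with nested cores in the sense of [9]. We will follow two examples, both with $0<\rho<1$.

**Example 3 (Equal marginals).** Let $\mathcal M^{=}_\rho$ consist of the laws with equal nondegenerate marginals and correlation at least $\rho$. On the core, this is the $R$-ER$(P)$ model of [9]. With the junk vertices, it is the model of [13].

**Example 4 (Arbitrary marginals).** Let $\mathcal M_\rho$ consist of all laws with nondegenerate marginals and correlation at least $\rho$. A vertex may now behave differently in the two graphs, as in [10].

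The labels of $G_2$ are hidden by an *obfuscating function*, a bijection $\mathfrak o$ from $[m]$ to a new label set $W$. The next definition is from [9].

**Definition 5 (VN scheme and error).** A *VN scheme* $\Phi$ maps $(g_1,\mathfrak o(g_2),v)$ to a total ordering of $W$. The set of ranks given to each automorphism orbit of $g_2$ must not depend on $\mathfrak o$. The *level-$k$ error* at $v\in[n]$ is
$$L_k(\Phi,v)=\mathbb P\big[\mathfrak o(v)\text{ is not among the first }k\text{ entries of }\Phi(G_1,\mathfrak o(G_2),v)\big].$$
The *Bayes error* $L_k^*(v)$ is its minimum over schemes. A *VN rule* is a sequence $(\Phi_n)$ of schemes.

The prescribed vertex of interest is $v^*=1$.

## 3 Bayes error and symmetrizability

Nomination is statistically easy when the model is known. The following is a version of the oracle matching results of [10, 13], and we prove it in Appendix A.1.

**Proposition 6.** *Fix $\epsilon>0$. Uniformly over $\mathcal M$-models with all $\operatorname{cov}(\mu_e)\ge\epsilon$, we have $\max_{v\in[n]}L_1^*(v)\to0$. Moreover, changing $\mathfrak o$ changes $L_k(\Phi,v)$ by $o(1)$, uniformly in these models and in $k$, $\Phi$ and $v$.*

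When the model is unknown, junk edges can imitate core edges. The next definition counts how many edges can have an equal claim to correspond to a given edge of $G_1$.

**Definition 7 (Symmetrizability).** An edge class $\mathcal M$ is *$r$-symmetrizable* if there is a law $T$ of bits $(X,Y_1,\dots,Y_r)$ such that

i. $T$ is invariant under permutations of $Y_1,\dots,Y_r$;

ii. given any value of $(Y_2,\dots,Y_r)$ of positive probability, the conditional law of $(X,Y_1)$ lies in $\operatorname{conv}\mathcal M$.

Let $s(\mathcal M)\in\{1,2,\dots,\infty\}$ be the supremum of such $r$.

Discarding $Y_r$ preserves both properties. Hence $\mathcal M$ is $r$-symmetrizable exactly when $r\le s(\mathcal M)$.

**Example 3, continued.** We have
$$s(\mathcal M^=_\rho)=\lceil1/\rho\rceil-1. \tag{1}$$
For the lower bound, suppose $r\rho<1$ and set $\alpha=(1/\rho-r)/2$. Draw $\Theta\sim\mathrm{Beta}(\alpha,\alpha)$, and let $X,Y_1,\dots,Y_r$ be conditionally independent Bernoulli$(\Theta)$ variables. Given $Y_2,\dots,Y_r$, the law of $\Theta$ is Beta with parameter sum $2\alpha+r-1$. So $X$ and $Y_1$ conditionally have equal marginals and correlation $1/(2\alpha+r)=\rho$. The upper bound is proved in Appendix B.

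**Example 4, continued.** For $k\ge1$, define
$$c(\beta,\beta')=\frac{\sqrt{(1-\beta)\beta'}}{1+\sqrt{\beta(1-\beta')}},\qquad \rho_k=\max_{\beta_0,\dots,\beta_{k+1}\in[0,1]}\ \min_{0\le l\le k}c(\beta_l,\beta_{l+1}).$$
Appendix B shows that
$$s(\mathcal M_\rho)\le k\iff\rho\ge\rho_k. \tag{2}$$
Every $\rho_k$ exceeds $1/3$, and $\rho_k\to1/3$. The first three values are given by
$$\rho_1=\frac1{\sqrt2},\qquad \rho_2+\rho_2^2+\rho_2^3=1,\qquad \rho_3=\frac{1-\sqrt2+\sqrt{2\sqrt2-1}}2. \tag{3}$$

## 4 Global consistency

In [9], a rule is consistent if its error exceeds the Bayes error by $o(1)$. By Proposition 6, this takes the following form for our families.

**Definition 8.** A rule is *level-$(k_n)$ globally consistent* for $\mathfrak F(\mathcal M)$ if $L_{k_n}(\Phi_n,v^*)\to0$ for every sequence in $\mathfrak F(\mathcal M)$ and every sequence of obfuscating functions. It is globally consistent *on average* if this holds with $n^{-1}\sum_{v\in[n]}L_{k_n}(\Phi_n,v)$ in place of $L_{k_n}(\Phi_n,v^*)$.

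### 4.1 A prescribed vertex of interest

Our main result covers every edge class. Its proof is in Appendix A.

**Theorem 9.** *Let $\mathcal M$ be an edge class and let $s=s(\mathcal M)$.*

*i. If $s\le3$, a level-$k$ globally consistent rule for $\mathfrak F(\mathcal M)$ exists if and only if $k\ge s$.*

*ii. If $s\ge4$, then for every VN rule and every sequence $(k_n)$ there is a sequence in $\mathfrak F(\mathcal M)$ with*
$$L_1^*(v^*)\to0\qquad\text{and}\qquad L_{k_n}(\Phi_n,v^*)\ge1-\frac{k_n}{m-2n+2}-o(1).$$
*In particular, the error tends to one whenever $k_n=o(m)$.*

When $n=o(m)$, the bound in part ii is asymptotically the error $1-k_n/m$ of a uniformly random ordering.

**Example 10.** We illustrate part ii with equal marginals and correlation exactly $1/6$. Give every core vertex other than $v^*$ a junk twin in $G_2$. Between two twin pairs there are four possible edges. Generate these four edges, and the corresponding edge of $G_1$, from a common probability that is uniform on $[0,1]$. By Example 3 this is a mixture of admissible models, and it reveals nothing about which twin is the core vertex.

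Next consider a core pair $\{v^*,v\}$, with indicators $X$ in $G_1$ and $Y$ in $G_2$. Let a fair bit $Y'$ indicate whether $v^*$ is adjacent in $G_2$ to the twin of $v$. Give $(X,Y)$ correlation $1/6$, with common marginal $2/5$ if $Y'=1$ and $3/5$ if $Y'=0$. The probabilities of $(X,Y)=00,01,10,11$ are then $(2,1,1,1)/5$ and $(1,1,1,2)/5$, respectively. It follows that $X$ is independent of $Y+Y'$. An observer who cannot distinguish the twins learns only this sum. To that observer, the neighborhood of $v^*$ in $G_2$ is independent of $G_1$, and any number of junk vertices can imitate it.

**Remark 11.** In Example 10, corresponding edges have identical marginals and a fixed positive correlation. Behavioral similarity, even in this strong sense, therefore does not imply global consistency. This confirms a suspicion in [9, Section 4.2]. For $\mathcal M_\rho^=$ with any $\rho<1/4$, the conclusion also holds with all edge probabilities, including those of junk pairs, bounded away from 0 and 1; see Appendix A.2.

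### 4.2 A random vertex of interest

Whenever $s$ is finite, only a vanishing fraction of the vertices can be hidden in this way.

**Theorem 12.** *For every edge class $\mathcal M$ and every integer $k\ge1$, a rule that is level-$k$ globally consistent on average for $\mathfrak F(\mathcal M)$ exists if and only if $k\ge s(\mathcal M)$.*

Combining the two theorems with (1)–(3) gives the thresholds for our examples, including their endpoints.

**Corollary 13.** *A globally consistent rule exists exactly under the following conditions.*

| Vertex of interest | List length | Equal marginals | Arbitrary marginals |
|---|---|---|---|
| prescribed | $1$ | $\rho\ge1/2$ | $\rho\ge\rho_1\approx0.7071$ |
| prescribed | $2$ | $\rho\ge1/3$ | $\rho\ge\rho_2\approx0.5437$ |
| prescribed | $3$ | $\rho\ge1/4$ | $\rho\ge\rho_3\approx0.4690$ |
| prescribed | any $3\le k_n=o(m)$ | $\rho\ge1/4$ | $\rho\ge\rho_3$ |
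| random | any fixed $k$ | $\rho\ge1/(k+1)$ | $\rho\ge\rho_k$ |

## 5 Discussion

Without junk vertices and with equal marginals, any fixed positive correlation gives level-1 global consistency [9]. With junk vertices, correlation $1/4$ is needed for any sublinear list, and at that correlation three candidates already suffice. The loss comes entirely from not knowing the model, since the level-1 Bayes error vanishes throughout. The gap between Theorems 9 and 12 also matters for evaluation: a vanishing error averaged over vertices can coexist with chance performance at the vertex of interest.

Our rules search over all alignments, and we do not know whether the same thresholds can be reached in polynomial time. The construction for Theorem 9.ii uses a twin for every core vertex other than $v^*$, so the thresholds for a prescribed vertex may differ when $m<2n$. Sparse graphs and junk vertices in $G_1$ are also outside our results.

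## A Proofs of main results

Let $(A_e)$ and $(B_f)$ be the edge indicators of $G_1$ and $\mathfrak o(G_2)$. An *alignment* is an injection $\sigma:[n]\to W$, and $\sigma e$ is the image of a pair $e$. The true alignment is $\pi=\mathfrak o|_{[n]}$. For $f\in\binom W2$, put $Z_f=(A_e,B_f)$ if $f=\pi e$, and $Z_f=B_f$ otherwise. In any $\mathcal M$-model the $Z_f$ are independent.

For a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_r)$ of alignments, let
$$D(\boldsymbol\sigma)=\Big\{e\in\tbinom{[n]}2:\sigma_1e,\dots,\sigma_re\text{ are distinct}\Big\}.$$
Suppose $\sigma_1(v),\dots,\sigma_r(v)$ are distinct. A pair $\{v,w\}$ then lies in $D(\boldsymbol\sigma)$ unless $\sigma_i(v)=\sigma_j(w)$ for some $i\ne j$. If there are $h$ such vertices $v$, it follows that
$$|D(\boldsymbol\sigma)|\ge h(n-r^2)/2. \tag{4}$$

Each ranking procedure below is made into a VN scheme as follows. Relabel $\mathfrak o(G_2)$ to a fixed representative of its isomorphism class, run the procedure, and undo the relabeling. Two obfuscating functions then give rankings that differ by an automorphism, as Definition 5 requires. The events on which our procedures succeed are invariant under relabeling.

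### A.1 Proof of Proposition 6

**Lemma 14.** *Fix $\boldsymbol\sigma$ with $\sigma_1=\pi$, and let $D=D(\boldsymbol\sigma)$. Suppose that functions $\psi_e:\{0,1\}^{r+1}\to[-1,1]$ satisfy $\mathbb E_{\mu_e}\psi_e(X,Y,y)\ge\gamma>0$ for all $e\in D$ and $y\in\{0,1\}^{r-1}$. Then*
$$\mathbb P\Big[\sum_{e\in D}\psi_e(A_e,B_{\sigma_1e},\dots,B_{\sigma_re})\le\frac{\gamma|D|}2\Big]\le\exp\Big(-\frac{\gamma^2|D|}{8r^3}\Big).$$

*Proof.* For $e\in D$, the variable $Z_{\pi e}$ is independent of $(B_{\sigma_2e},\dots,B_{\sigma_re})$, so each term has mean at least $\gamma$. The sum depends on at most $r|D|$ of the $Z_f$. Each enters at most $r$ terms, and so changes the sum by at most $2r$. Apply McDiarmid's inequality. ∎

*Proof of Proposition 6.* Let $p_e=\mathbb EA_e$ and $Q(\sigma)=\sum_e(A_e-p_e)B_{\sigma e}$. The difference $Q(\pi)-Q(\sigma)$ is the sum in Lemma 14 with $r=2$, $\gamma=\epsilon$ and $\psi_e(x,y_1,y_2)=(x-p_e)(y_1-y_2)$. At most $(nm)^h$ alignments differ from $\pi$ at exactly $h$ vertices. By (4), the probability that $\pi$ is not the unique maximizer of $Q$ is at most
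$$\sum_{h\ge1}(nm)^h\exp\{-\epsilon^2h(n-4)/128\}=o(1).$$
Ranking first the image of $v$ under a maximizer proves the first claim.

If $\pi$ is the unique maximizer, every automorphism of $G_2$ fixes every core vertex. On this event, Definition 5 makes the rank of each core vertex independent of $\mathfrak o$. This proves the second claim. ∎

### A.2 Lower bounds in Theorems 9 and 12

We choose $\pi$ and the model parameters at random, and extend $\pi$ to an obfuscating function. Some outcome of these choices has error at least the average error. Only finitely many laws from $\mathcal M$ will be used, and they do not depend on $n$. Selecting such an outcome for each $n$ therefore gives a sequence in $\mathfrak F(\mathcal M)$. By Proposition 6, the bound then holds for all obfuscating functions up to $o(1)$.

A law $T$ satisfying Definition 7.ii is a finite mixture of laws $\mu\otimes\delta_y$, with $\mu\in\mathcal M$ and $y\in\{0,1\}^{r-1}$. To *plant* $T$ on a core pair $e$ and junk pairs $f_2,\dots,f_r$, draw $(\mu,y)$ from this mixture and set $\mu_e=\mu$ and $(q_{f_2},\dots,q_{f_r})=y$. Averaged over the draw, $(A_e,B_{\pi e},B_{f_2},\dots,B_{f_r})$ has law $T$. We plant independently on disjoint groups of pairs. Junk pairs not otherwise mentioned have probability $1/2$.

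*Necessity of $k\ge s$ in Theorems 9.i and 12.* Suppose $r=k+1\le s$, and let $T$ be an $r$-symmetrizing law. Set $h=\lfloor n/r\rfloor$. Choose alignments $\sigma_1,\dots,\sigma_r$ that agree outside $[h]$ and for which the $rh$ labels $\sigma_j(v)$, $v\in[h]$, are distinct. Let $\pi=\sigma_J$, with $J$ uniform on $[r]$.

For each $e$ meeting $[h]$, plant $T$ on $e$ and the junk pairs $\sigma_je$, $j\ne J$. These groups are disjoint, since each label is the image of at most one vertex. Give all other core pairs one fixed law in $\mathcal M$.

By the symmetry of $T$, the data are independent of $J$. For $v\in[h]$, a list of length $k$ thus contains $\pi(v)$ with probability at most $k/r$. The error at $v^*$ is at least $1/r$, and the error averaged over vertices is at least $h/(nr)\to r^{-2}$. ∎

For Theorem 9.ii we need a general form of the second step of Example 10. We first record a fact about symmetrizing laws. Every $\mu\in\operatorname{conv}\mathcal M$ has $\mu_{00},\mu_{11}>0$. Under an $r$-symmetrizing law, the support of $(Y_1,\dots,Y_r)$ is therefore closed under flipping a coordinate, and so it is all of $\{0,1\}^r$. We may then define
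$$\beta_l=\mathbb P(X=1\mid Y_1+\dots+Y_r=l),\qquad0\le l\le r. \tag{5}$$
Let $\mu^l$ be the law of $(X,Y_1)$ given any value of $(Y_2,\dots,Y_r)$ with sum $l$. Under $\mu^l$, the probability that $X=1$ is $\beta_l$ given $Y_1=0$, and $\beta_{l+1}$ given $Y_1=1$.

**Lemma 15.** *If $s(\mathcal M)\ge2$, there is a law $\nu$ of bits $(X,Y,Y')$ such that $X$ is independent of $Y+Y'$ and the conditional laws of $(X,Y)$ given $Y'$ lie in $\operatorname{conv}\mathcal M$.*

*Proof.* If $\operatorname{conv}\mathcal M$ contains a law with nonpositive covariance, then by continuity it contains one with covariance zero. Draw $(X,Y)$ from that law and set $Y'=0$.

Otherwise, a 2-symmetrizing law has $\beta_0<\beta_1<\beta_2$. With probability $t$, set $Y'=1$ and draw $(X,Y)\sim\mu^0$. With probability $1-t$, set $Y'=0$ and draw $(X,Y)\sim\mu^1$. Given either $Y+Y'=0$ or $Y+Y'=2$, the probability that $X=1$ is $\beta_1$. Given $Y+Y'=1$, this probability moves continuously from $\beta_2$ to $\beta_0$ as $t$ goes from 0 to 1. Choose $t\in(0,1)$ to make it $\beta_1$. ∎

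*Proof of Theorem 9.ii.* Let $T$ be a 4-symmetrizing law and let $\nu$ be as in Lemma 15. Let $\xi$ be the law of $(Y,Y')$ under $\nu$ after the two bits are put in uniformly random order.

Split $W$ into pairs $W_2,\dots,W_n$ and a remaining set $U$ of size $m-2n+2$. Independently, choose $\pi(1)$ uniformly from $U$ and each $\pi(v)$ uniformly from $W_v$. Write $\bar\pi(v)$ for the other element of $W_v$. Choose the parameters as follows.

(a) For $2\le v<w\le n$, plant $T$ on $\{v,w\}$ and the three junk pairs between $W_v$ and $W_w$.

(b) For $v\ge2$, plant $\nu$ on $\{1,v\}$ and the junk pair $\{\pi(1),\bar\pi(v)\}$.

(c) For $u\in U\setminus\{\pi(1)\}$ and $v\ge2$, independently draw the two probabilities of the pairs joining $u$ to $W_v$ from $\xi$.

Given $\pi$, these groups of edge indicators are independent. By symmetry, the law of a group in (a) does not depend on $\pi$. Hence, with $\pi(1)$ fixed, the choice of $\pi(v)$ affects only the law of the group indexed by $v$ in (b). Averaging over $\pi(2),\dots,\pi(n)$ therefore keeps the groups independent, and it puts $Y$ and $Y'$ in random order within each group in (b).

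The law of two randomly ordered bits depends only on their sum. By Lemma 15, the two edges from $\pi(1)$ to $W_v$ now have law $\xi$ and are independent of $A_{\{1,v\}}$. This is exactly the distribution in (c). The law of the data is consequently the same for every value of $\pi(1)\in U$. So any list of length $k_n$ contains $\pi(1)$ with probability at most $k_n/|U|$. ∎

*Proof of the last claim in Remark 11.* Choose $\rho'\in(\rho,1/4)$, and build $T$, $\nu$ and $\xi$ from the Beta laws of Example 3 at correlation $\rho'$. All three have full support. Let $N_\delta$ be the linear map on laws that flips each junk coordinate independently with probability $\delta$. For small $\delta>0$, applying $N_\delta^{-1}$ to these three laws again gives probability laws. The conditional core laws keep equal marginals, since this is a linear condition, and keep correlation at least $\rho$, by continuity. Use the new laws in the construction, with junk probabilities $\delta$ and $1-\delta$ in place of 0 and 1. The averaged law of the data given $\pi$ is unchanged. ∎

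### A.3 Plausible alignments

For the upper bounds, it suffices to treat compact $\mathcal M$ and obtain errors that vanish uniformly over $\mathcal M$-models and obfuscating functions. Indeed, the classes $\mathcal M^{(j)}=\{\mu\in\mathcal M:\operatorname{cov}(\mu)\ge1/j\}$ are compact and increasing, and $s(\mathcal M^{(j)})\le s(\mathcal M)$ whenever they are nonempty. Choose increasing $n_j$ such that the rule for $\mathcal M^{(j)}$ has worst-case error at most $1/j$ for $n\ge n_j$. Using that rule for $n_j\le n<n_{j+1}$ gives one rule for all of $\mathfrak F(\mathcal M)$.

From now on, $\mathcal M$ is compact, $k\ge s(\mathcal M)$, and $r=k+1$.

**Lemma 16.** *There are $\gamma>0$ and $\psi:\{0,1\}^{r+1}\to[-1,1]$, symmetric in its last $r-1$ arguments, such that*
$$\mathbb E_\mu\psi(X,Y,y)\ge\gamma\quad\text{for all }\mu\in\mathcal M,\ y\in\{0,1\}^{r-1}, \tag{6}$$
$$\sum_{j=1}^r\psi\big(x,y_j,(y_i)_{i\ne j}\big)=0\quad\text{for all }x,y_1,\dots,y_r\in\{0,1\}. \tag{7}$$

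*Proof.* Let $K$ be the convex hull of the laws $\mu\otimes\delta_y$. Let $H$ be the space of functions on $\{0,1\}^{r+1}$ that are symmetric in $y_1,\dots,y_r$. The set $K$ is compact, and it misses $H$ because $\mathcal M$ is not $r$-symmetrizable. By separation, some $\psi\in H^\perp$ has inner product at least some $\gamma>0$ with every element of $K$. Both $K$ and $H$ are invariant under permutations of $y_2,\dots,y_r$, so we may average $\psi$ over these permutations and then rescale. Orthogonality to $H$ says that the full symmetrization of $\psi$ vanishes, which is (7). ∎

For $E\subseteq\binom{[n]}2$, define
$$S_E(\boldsymbol\sigma)=\sum_{e\in E}\psi(A_e,B_{\sigma_1e},\dots,B_{\sigma_re}).$$
Let $\boldsymbol\sigma^{(j)}$ be the tuple with $\sigma_j$ moved to the front. By (7), for any binary arrays $A$ and $B$,
$$\sum_{j=1}^rS_E(\boldsymbol\sigma^{(j)})=0. \tag{8}$$

Call $\sigma_1$ *plausible* if $S_{D(\boldsymbol\sigma)}(\boldsymbol\sigma)>2(r+1)n$ for all alignments $\sigma_2,\dots,\sigma_r$ with $|D(\boldsymbol\sigma)|\ge n^{3/2}$. Let $\mathcal P$ be the set of plausible alignments. For large $n$, Lemma 14 and a union bound give
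$$\mathbb P(\pi\notin\mathcal P)\le m^{rn}\exp\{-\gamma^2n^{3/2}/(8r^3)\}=o(1). \tag{9}$$

Call a set of alignments *$r$-thin* if every $r$-tuple of its members has $|D(\boldsymbol\sigma)|<n^{3/2}$. By (8), $\mathcal P$ is always $r$-thin.

### A.4 Sufficiency in Theorem 12

If $\mathcal P$ is empty, rank arbitrarily. Otherwise, let $t=\lceil\log n\rceil$ and choose $\tau_1,\dots,\tau_t\in\mathcal P$ in turn. Each $\tau_i$ is chosen to maximize its *gain*, the number of vertices $v$ with $\tau_i(v)\notin\{\tau_1(v),\dots,\tau_{i-1}(v)\}$. For vertex of interest $v$, put the set $\Lambda(v)=\{\tau_1(v),\dots,\tau_t(v)\}$ at the top of the list.

By (4) and thinness, for large $n$ any $r$ members of $\mathcal P$ take distinct values at no more than $3\sqrt n$ vertices. So $|\Lambda(v)|>k$ for at most $3t^r\sqrt n$ vertices. The gains therefore have sum
$$\sum_v|\Lambda(v)|\le kn+3t^{r+1}\sqrt n.$$

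Suppose $\pi\in\mathcal P$. Every gain is then at least the number of $v$ with $\pi(v)\notin\Lambda(v)$. The number of vertices whose match is ranked after position $k$ is thus at most
$$kn/t+6t^r\sqrt n=o(n).$$
Together with (9), this proves the claim. ∎

### A.5 Sufficiency in Theorem 9.i

It is enough to treat $k\le3$, so that $r\le4$. We will test candidates using only the $n-1$ pairs at $v^*$. These are too few for a union bound over all alignments. The next lemma supplies a bounded set of approximations, and it is the step that needs $r\le4$. Its sampling argument follows Dudley [6].

**Lemma 17.** *For each $\eta>0$ there is $N$ such that, for all large $n$, every 4-thin set of alignments has a subset $\Sigma$ of size less than $N$ with the following property. Each member of the set differs from some member of $\Sigma$ at no more than $\eta n$ vertices.*

*Proof.* Choose an integer $t\ge2$ such that $N=2t+2$ satisfies $N^2e^{-\eta t}<1/2$. By taking a maximal separated subset, it suffices to rule out members $\sigma_1,\dots,\sigma_N$ that pairwise differ at more than $\eta n$ vertices.

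Call $(v,w)\in[n]^2$ *bad* if $v=w$, or if the ordered pairs $(\sigma_i(v),\sigma_i(w))$, $i\in[N]$, take at least four values. In the latter case with $v\ne w$, either $\sigma_i(v)=\sigma_j(w)$ for some $i,j$, or $\{v,w\}$ lies in the set $D$ of some four of the alignments. By thinness, the number of bad pairs is at most $n+N^2n+2N^4n^{3/2}=o(n^2)$.

Draw $v_1,\dots,v_t$ independently and uniformly from $[n]$. With probability greater than $1/2$, every two of the alignments differ at some $v_a$. With probability $1-o(1)$, no pair $(v_a,v_b)$ with $a\ne b$ is bad. Fix vertices having both properties.

Start from the trivial partition of $[N]$, and at step $b$ refine it according to the value of $\sigma_i(v_b)$. There are at most three such values, since $t\ge2$ and no pair is bad. Suppose step $b$ splits two different cells. For some $a<b$, the label $\sigma_i(v_a)$ is constant on each of these cells and differs between them. Then $(v_a,v_b)$ is bad, which is impossible.

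Each step therefore splits at most one cell, and adds at most two cells. The final partition has at most $2t+1<N$ cells, although all its cells are singletons. This is a contradiction. ∎

*The scheme.* Let $E^*=\{\{1,v\}:2\le v\le n\}$. Call $\sigma_1\in\mathcal P$ *confirmed* if $S_{E^*}(\boldsymbol\sigma)>0$ for all $\sigma_2,\dots,\sigma_r\in\mathcal P$ with $\sigma_j(1)\ne\sigma_1(1)$ for every $j\ge2$. Put the set $\{\sigma(1):\sigma\text{ is confirmed}\}$ at the top of the list. By (8), this set has at most $r-1=k$ elements. It remains to show that $\pi$ is confirmed with probability $1-o(1)$.

*Removing the dependence on the tested edges.* Write $u^*=\pi(1)$. Form $A^0$ from $A$ by setting to zero all entries at pairs containing 1. Form $B^0$ from $B$ by doing the same at $u^*$. Both arrays are determined by $\mathcal Z=(Z_f:u^*\notin f)$.

Let $S^0$ denote the statistics computed from $A^0$ and $B^0$. Let $\mathcal P^0$ be the set of $\sigma_1$ for which $S^0_{D(\boldsymbol\sigma)}(\boldsymbol\sigma)>0$ whenever $|D(\boldsymbol\sigma)|\ge n^{3/2}$. Passing from $S$ to $S^0$ changes at most $(r+1)n$ terms, each by at most 2. Hence $\mathcal P\subseteq\mathcal P^0$. By (8), $\mathcal P^0$ is $r$-thin, and so it is 4-thin. Apply Lemma 17 to $\mathcal P^0$ with $\eta=\gamma/24$. This gives a set $\Sigma$ of size less than $N$ that is determined by $\mathcal Z$.

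*The union bound.* Take $w_2,\dots,w_r\in W\setminus\{u^*\}$ and $\tau_2,\dots,\tau_r\in\Sigma$. Put $y_j(v)=B^0_{\{w_j,\tau_j(v)\}}$, with value zero if $\tau_j(v)=w_j$, and let
$$R=\sum_{v=2}^n\psi\big(A_{\{1,v\}},B_{\{u^*,\pi(v)\}},y_2(v),\dots,y_r(v)\big).$$
Given $\mathcal Z$, the $y_j(v)$ are constants. The terms of $R$ are then independent, and by (6) their means are at least $\gamma$. McDiarmid's inequality shows that $R>\gamma(n-1)/2$ for all choices of the $w_j$ and $\tau_j$, except with probability at most
$$(mN)^{r-1}\exp\{-\gamma^2(n-1)/8\}=o(1).$$

Assume this event occurs and $\pi\in\mathcal P$. Let $\sigma_2,\dots,\sigma_r\in\mathcal P$ satisfy $\sigma_j(1)\ne u^*$. Set $w_j=\sigma_j(1)$, and choose $\tau_j\in\Sigma$ differing from $\sigma_j$ at no more than $\eta n$ vertices. Then $B_{\sigma_j\{1,v\}}=y_j(v)$ unless $\sigma_j(v)\ne\tau_j(v)$ or $\sigma_j(v)=u^*$. Since $r-1\le3$,
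$$S_{E^*}(\pi,\sigma_2,\dots,\sigma_r)\ge R-6(\eta n+1)>\frac{\gamma(n-1)}2-\frac{\gamma n}4-6>0$$
for large $n$. Thus $\pi$ is confirmed. All bounds are uniform over $\mathcal M$-models, so (9) completes the proof. ∎

## B Symmetrizability in the two examples

We use the notation $\beta_l$ and $\mu^l$ introduced at (5).

*Proof of (1).* A law with common marginal $p\in(0,1)$ belongs to $\mathcal M^=_\rho$ exactly when $\mu_{01}=\mu_{10}\le(1-\rho)p(1-p)$. The class is therefore convex. For equal marginals, the correlation equals $\mathbb P(X=1\mid Y=1)-\mathbb P(X=1\mid Y=0)$. An $r$-symmetrizing law thus has $\beta_{l+1}-\beta_l\ge\rho$ for every $l$, which gives $r\rho\le1$.

Equality would force $\beta_0=0$ and $\beta_1=\rho<1$. But $\beta_0=0$ gives $\mu^0_{01}=\mu^0_{10}=0$, and hence $\beta_1=1$. So $r\rho<1$. The converse was proved in Section 3. ∎

*Proof of (2).* Write $d=\mu_{01}+\mu_{10}$. We first show that $\mu\in\operatorname{conv}\mathcal M_\rho$ exactly when $\mu_{00},\mu_{11}>0$ and
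$$(1+d/\mu_{00})(1+d/\mu_{11})\le\rho^{-2}. \tag{10}$$
The product of the two marginal variances is at least $\mu_{00}(\mu_{00}+d)\mu_{11}(\mu_{11}+d)$, and the covariance is at most $\mu_{00}\mu_{11}$. Both bounds are equalities if $\mu_{01}\mu_{10}=0$. So every member of $\mathcal M_\rho$ satisfies (10).

Condition (10) is homogeneous and is preserved by increasing $\mu_{00}$ or $\mu_{11}$. Its section at $d=1$ is convex, because $\log(1+1/x)$ is convex. It therefore defines a convex cone, and holds on $\operatorname{conv}\mathcal M_\rho$. Conversely, a law satisfying (10) is a mixture of the two laws that have the same diagonal and put all of $d$ on one off-diagonal entry. Both lie in $\mathcal M_\rho$.

For $\mu^l$, put $a=\beta_l/(1-\beta_l)$, $b=(1-\beta_{l+1})/\beta_{l+1}$ and $z=\mu^l_{11}/\mu^l_{00}$. The left side of (10) is
$$(1+a)(1+b)+ab+b(1+b)z+a(1+a)/z.$$
Its infimum over $z>0$ is
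$$\big(\sqrt{(1+a)(1+b)}+\sqrt{ab}\big)^2=c(\beta_l,\beta_{l+1})^{-2}.$$
The infimum is attained if $a,b>0$, and is not attained if $a=0<b$.

Suppose $\rho<\rho_k$. Choose $\beta_0,\dots,\beta_{k+1}\in(0,1)$ with every $c(\beta_l,\beta_{l+1})\ge\rho$. Give each vector $(Y_1,\dots,Y_{k+1})$ of sum $l$ a weight $\omega_l>0$, and let $X$ be conditionally Bernoulli$(\beta_l)$. The ratios $\omega_{l+1}/\omega_l$ can be chosen to make each $z$ a minimizer. After normalization, this is a $(k+1)$-symmetrizing law.

Conversely, a $(k+1)$-symmetrizing law has $c(\beta_l,\beta_{l+1})\ge\rho$ for every $l$. Where $c$ is positive, it is strictly decreasing in its first argument and strictly increasing in its second. If $\beta_0=0$, the inequality for $l=0$ is strict, because either $c=1$ or the infimum is not attained. If $\beta_0>0$, lowering $\beta_0$ makes it strict. Lowering $\beta_1,\dots,\beta_k$ in turn by sufficiently small amounts makes all the inequalities strict. Hence $\rho<\rho_k$, which proves (2). ∎

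*The values of $\rho_k$.* Suppose $0=\beta_0<\dots<\beta_{k+1}=1$ and every $c(\beta_l,\beta_{l+1})$ equals $\rho$. A sequence $(\beta_l')$ with all these values greater than $\rho$ would have $\beta'_l>\beta_l$ for each $l\ge1$, by induction and monotonicity. This is impossible at $l=k+1$, so $\rho_k=\rho$. Apply this to the sequences
$$(0,\tfrac12,1),\qquad(0,\rho^2,1-\rho^2,1),\qquad(0,\rho^2,\tfrac12,1-\rho^2,1).$$
They give, respectively, the equations $\rho=1/\sqrt2$, $\rho=(1-\rho^2)/(1+\rho^2)$ and $\rho=\sqrt{1-\rho^2}/(\sqrt2+\rho)$. Their solutions are the values in (3).

Finally, the uniform law on $\{0,1\}^2$ satisfies (10) at $\rho=1/3$. Independent fair bits therefore symmetrize $\mathcal M_{1/3}$ at every order, and (2) gives $\rho_k>1/3$. On the other hand, $c(\beta,\beta')\le c(\beta,\beta)\le1/3$ when $\beta'\le\beta$. For each $\rho>1/3$, compactness then gives $\delta>0$ such that $c(\beta,\beta')\ge\rho$ implies $\beta'\ge\beta+\delta$. So $\rho_k<\rho$ once $k+1>1/\delta$, and $\rho_k\to1/3$. ∎
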